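\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rL}{\mathscr{L}}
\newcommand{\rT}{\mathscr{T}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[Lockdown without knowing the vaccine date]{Lockdown without knowing the vaccine date: a cost-balancing approach}
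\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much a planner loses by not knowing when a vaccine will arrive, in the non-convex lockdown problem of Alvarez, Argente and Lippi, as formulated by Calvia, Gozzi, Lippi and Zanco, with any non-decreasing mortality rate. Suppose that the strictest lockdown stops the growth of infections. We prove that an explicit rule, which matches the current cost of lockdown to the current cost of deaths, costs at most $1+2/(2-\theta\bar L)<3$ times as much as the best policy of a planner who knows the date. Here $\theta\bar L$ is the largest effective lockdown. The bound holds for all dates at once, and the rule uses neither the transmission rate nor any forecast. The constant is optimal among deterministic strategies that learn the mortality rate as prevalence rises. For an exponentially distributed date we find exactly when the ratio between the uninformed and the informed value stays bounded as the cost of a death increases, and we compute its order of growth at the start of an outbreak when it does not.
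\end{abstract}

\maketitle

\noindent AMS 2020: 49L20, 49N35, 68W27, 92D30.

\tableofcontents

\section{Introduction}

In many economic models of an epidemic, a lockdown is a way of buying time until a vaccine arrives. The best policy depends on the date of arrival, and it may do so abruptly: in the computations of Cianfanelli et al.~\cite{CPACO}, it switches from suppressing the disease to reaching herd immunity as the horizon gets longer. Since the date is unknown, it is usually treated as a random variable (see, e.g., \cite{AAL,BMWF,GMS}).

A standard example is the model of Alvarez, Argente and Lippi~\cite{AAL}, where the date is exponentially distributed and hospital congestion makes mortality depend on prevalence. Calvia, Gozzi, Lippi and Zanco~\cite{CGLZ} studied it by Dynamic Programming. After averaging over the date, they prove that the value function is continuous, characterise it as a viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation, and give optimality conditions for large discount rates. The problem is non-convex, and neither its value nor its optimal policies are known in closed form.

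This paper is about the date that is averaged out. \emph{How much better could the planner do if she knew in advance when the vaccine will arrive?} One might expect the advantage to be arbitrarily large, since different dates call for opposite strategies. We show that it is less than a factor of three whenever the strictest lockdown can stop the growth of infections, and that it is unbounded otherwise. In the first case the bound is achieved by a simple rule: at each moment, give up about as much output through lockdown as is being lost through deaths.

We determine the exact constant for a planner who knows neither the date nor how mortality will respond to levels of prevalence not yet reached. For a planner who knows the mortality function, we obtain upper and lower bounds that do not coincide.

\subsection{Technical aspects and related contributions}

The closest work we know is~\cite{CPACO}. In an undiscounted variant of the model, with affine mortality and infinite horizon, the authors compute the cost of two families of feedback policies. They bound the distance of the best member of each family from the optimum over controls that stop at herd immunity. The bounds are additive and are evaluated numerically, and the policies are tuned using the parameters of the model. For other objectives, optimal policies are known explicitly~\cite{BL,MSW,MRPL}, and Morris et al.~\cite{MRPL} show that they can be very sensitive to errors in timing. Van Wijnbergen~\cite{vW} points out that gradual learning about vaccines gives lockdowns an option value. To our knowledge, no lockdown policy has been proved to be within a universal factor of the optimum in a model of this kind, even for a known horizon.

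Our question has the form of a prophet inequality~\cite{KS}, and the idea of balancing two opposing costs is borrowed from the theory of online algorithms. It goes back at least to the rent-or-buy problem~\cite{KMRS}, and it gives constant-factor guarantees in inventory control~\cite{LPRS} and in speed scaling~\cite{BCP}. The constant $\de/(\de-1)$ in one of our lower bounds is that of the randomised rent-or-buy problem~\cite{KMMO}, which our example imitates. Contact rates that fall with current deaths have been used as a description of behaviour, for instance in~\cite{WPED}. Our result shows that one such response is approximately optimal.

The main obstacle to a balancing argument is that the SIR model is not monotone in the control: additional restrictions can increase the total number of infections (see \cite[Section~3.3]{BL}). A competing policy may be ahead of ours either because it has fewer infected or because it has built up more immunity. We therefore do not compare the two trajectories directly. We show that two epidemics run \emph{by the rule}, and started with the same number of non-immune individuals, have prevalence curves that cross at most once. This gives a gradient bound for the death toll of the rule, which makes its cost a subsolution of the finite-horizon HJB equation. No convexity is needed. The argument uses a feature of the model in~\cite{CGLZ}: recovered individuals are exempt from lockdown, so that the cost of a lockdown and its effect on $\log(I/S)$ are both proportional to $S+I$.

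\subsection{Overview of the results}

Let $V$ be the value function of~\cite{CGLZ}, and let $W$ be the expected cost of a planner who is told the date at time zero. Let $b$ be the growth rate of a new outbreak under the strictest lockdown, and put $c=2/(2-\theta\bar L)\in(1,2)$.
\begin{itemize}
\item First, if $b\le0$, the balancing rule costs at most $1+c$ times the optimum, for every date and every initial state (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). In particular $V\le(1+c)W$, and both values can be estimated within the factor $1+c$ by solving one planar differential equation.
\item Second, for every $\theta$ and $\bar L$, the constant $1+c$ cannot be improved by any deterministic strategy that discovers the mortality function as it goes (Theorem~\ref{th:sharp}). Lower bounds for a known mortality function are given in Theorem~\ref{th:known}.
\item Third, let $r$ be the discount rate and $\nu$ the arrival rate of the vaccine. Then $V/W$ is bounded, uniformly in the state and in the cost of a death, if and only if $b<r+\nu$ (Theorems~\ref{th:bounded} and~\ref{th:growth}). At the start of an outbreak the ratio diverges like a power of the logarithm of that cost when $b=r+\nu$, and polynomially, with an explicit exponent, when $b>r+\nu$.
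\end{itemize}

Section~\ref{sec:model} recalls the model and defines the informed planner. Section~\ref{sec:rule} introduces the rule and proves its guarantee. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:uns} treats epidemics that cannot be suppressed. Section~\ref{sec:concl} lists some remaining questions.

\section{The optimal control problem}\label{sec:model}

We use the setting of \cite[Section~2]{CGLZ}. The fractions $S$ and $I$ of susceptible and infected individuals solve
\begin{equation}\label{eq:SI}
\left\{
\begin{aligned}
S'_t&=-\beta(1-\theta L_t)^2S_tI_t, & S_0&=s,\\
I'_t&=\beta(1-\theta L_t)^2S_tI_t-\gamma I_t-I_t\phi(I_t), & I_0&=i.
\end{aligned}
\right.
\end{equation}
Here $\beta>0$ is the transmission rate, $\gamma>0$ the recovery rate, $\phi$ the mortality rate, and $\theta\in(0,1)$ the effectiveness of lockdown. The control belongs to the set $\rL$ of Borel functions $L\colon[0,\infty)\to[0,\bar L]$, where $0<\bar L\le1$. If $si=0$ the control has no effect, so we consider initial states in
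\[
\rT_+\coloneqq\{(s,i)\colon s>0,\ i>0,\ s+i\le1\}.
\]
This set is invariant under every control. The following assumption is in force throughout.

\begin{assumption}\label{as:phi}
The function $\phi\colon[0,1]\to(0,\gamma]$ is Lipschitz continuous and non-decreasing.
\end{assumption}

\begin{remark}
Monotonicity is the only addition to the assumptions of~\cite{CGLZ}. It allows constant mortality, the affine mortality of~\cite{AAL}, and an arbitrarily steep rise at a hospital capacity.
\end{remark}

Each living individual who is not in lockdown produces $w>0$, the discount rate is $r>0$, and each death has an extra cost $\chi>0$. The full cost of a death is thus $\kappa\coloneqq w/r+\chi$, and the running cost is
\[
f(s,i,l)\coloneqq w(s+i)l+\kappa\,\Phi(i),\qquad \Phi(i)\coloneqq i\phi(i).
\]
A vaccine and a cure end the epidemic at a date $\tau$. If $\tau=T$, the present value of the loss caused by the epidemic, and its least possible value, are
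\begin{equation}\label{eq:JT}
J_T(L)\coloneqq\int_0^T\de^{-rt}f(S_t,I_t,L_t)\ud t,\qquad V_T\coloneqq\inf_{L\in\rL}J_T(L).
\end{equation}
We omit the initial state from the notation. In~\cite{CGLZ} the date is exponential with intensity $\nu>0$. With $\rho\coloneqq r+\nu$, the value function studied there is
\begin{equation}\label{eq:V}
V\coloneqq\inf_{L\in\rL}\E[J_\tau(L)]=\inf_{L\in\rL}\int_0^\infty\de^{-\rho t}f(S_t,I_t,L_t)\ud t .
\end{equation}
An \emph{informed planner} learns $\tau$ before choosing $L$. Her expected cost is
\begin{equation}\label{eq:W}
W\coloneqq\E[V_\tau]=\int_0^\infty\nu\de^{-\nu T}V_T\ud T .
\end{equation}
Clearly $0<W\le V$ on $\rT_+$.

\begin{definition}
Let $R\ge1$. A control $L\in\rL$ is \emph{$R$-competitive} if $J_T(L)\le R\,V_T$ for every $T>0$.
\end{definition}

If an $R$-competitive control exists, then $V\le RW$, and the same is true for any other law of $\tau$.

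\subsection{Preliminary results}

We write
\[
u_t\coloneqq(1-\theta L_t)^2,\qquad \bar u\coloneqq(1-\theta\bar L)^2,\qquad \delta(i)\coloneqq\gamma+\phi(i),\qquad c\coloneqq\frac{2}{2-\theta\bar L}.
\]
The growth rates of a new outbreak without lockdown and under the strictest lockdown are
\begin{equation}\label{eq:ab}
a\coloneqq\beta-\gamma-\phi(0),\qquad b\coloneqq\beta\bar u-\gamma-\phi(0)<a.
\end{equation}
The function $l\mapsto l-\theta l^2/2$ is increasing on $[0,1/\theta]$, and
\begin{equation}\label{eq:lin}
\frac lc\le l-\frac{\theta l^2}2=\frac{1-(1-\theta l)^2}{2\theta}\le l,\qquad l\in[0,\bar L].
\end{equation}

We identify $\rT_+$ with $(0,1]\times\R$ through the coordinates $n=s+i$ and $z=\log(i/s)$. For $N_t\coloneqq S_t+I_t$ and $Z_t\coloneqq\log(I_t/S_t)$, system~\eqref{eq:SI} becomes
\begin{equation}\label{eq:NZ}
N'_t=-I_t\,\delta(I_t),\qquad Z'_t=\beta u_tN_t-\delta(I_t),\qquad\text{where }I_t=\frac{N_t}{1+\de^{-Z_t}} .
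\end{equation}
The control appears in the second equation only.

The next lemma lets us pass from undiscounted to discounted inequalities.

\begin{lemma}\label{lem:weights}
Let $h_1,h_2\ge0$ be locally integrable on $[0,\infty)$, with $\int_0^Th_1\le\int_0^Th_2$ for all $T$. Then $\int_0^\infty\omega h_1\le\int_0^\infty\omega h_2$ for every non-increasing $\omega\colon[0,\infty)\to[0,\infty)$.
\end{lemma}

\begin{proof}
Write $\omega(t)=\int_0^\infty\mathbf 1_{\{\omega(t)>y\}}\ud y$ and apply Tonelli's theorem. Each non-empty set $\{\omega>y\}$ is an interval with left endpoint $0$.
\end{proof}

\section{The balancing rule and its performance}\label{sec:rule}

In this section we define the rule, study the trajectories that it generates (Subsection~\ref{sec:closed}), and compare it with an arbitrary control (Subsection~\ref{sec:compare}). For later use, we note that the section requires only $\theta\bar L<1$, and not $\bar L\le1$.

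\begin{definition}\label{def:rule}
At the state $(s,i)\in\rT_+$, the \emph{balancing rule} prescribes the largest $l\in[0,\bar L]$ such that
\begin{equation}\label{eq:rule}
w(s+i)\Bigl(l-\frac{\theta l^2}{2}\Bigr)\le\kappa\,\Phi(i).
\end{equation}
\end{definition}

Besides $w,\kappa,\theta,\bar L$, the rule uses only the current flow of deaths $\Phi(i)$ and the size $s+i$ of the population subject to lockdown. By~\eqref{eq:lin}, the corresponding value of $(1-\theta l)^2$ is
\begin{equation}\label{eq:uB}
u^B(s,i)=\max\Bigl\{\bar u,\ 1-k\,\frac{\Phi(i)}{s+i}\Bigr\},\qquad k\coloneqq\frac{2\theta\kappa}{w}.
\end{equation}
This function is locally Lipschitz on $\rT_+$. Along~\eqref{eq:NZ} we have $|Z'|\le\beta+2\gamma$ and $-2\gamma N\le N'<0$. Hence the closed-loop system has a unique global solution $(S^B,I^B)$, of class $C^1$, and its flow is locally Lipschitz. We denote by $L^B\in\rL$ the resulting control, which is continuous. By \eqref{eq:lin} and~\eqref{eq:rule},
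\begin{equation}\label{eq:fB}
f(S^B_t,I^B_t,L^B_t)\le(1+c)\,\kappa\,\Phi(I^B_t).
\end{equation}
It is therefore enough to estimate the death toll of the rule,
\[
U(T,n,z)\coloneqq\int_0^T\Phi(I_t^B)\ud t ,
\]
which is a locally Lipschitz function of the horizon $T$ and of the initial state $(n,z)$.

\subsection{Properties of the closed-loop trajectories}\label{sec:closed}

We start with the crossing property.

\begin{lemma}\label{lem:cross}
Consider two closed-loop trajectories, labelled by $j=1,2$, starting from $(n,z_1)$ and $(n,z_2)$ with $z_1<z_2$. Then:
\begin{enumerate}
\item[(i)] $N^2_t<N^1_t$ for all $t>0$;
\item[(ii)] $U(T,n,z_1)\le U(T,n,z_2)$ for all $T\ge0$;
\item[(iii)] there is $t_c\in(0,\infty]$ such that $I^2>I^1$ on $[0,t_c)$ and $I^2\le I^1$ on $[t_c,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use twice the following fact: a $C^1$ function whose derivative is negative at each of its zeros is negative after its first zero.

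Since $(N^j)'<0$, we can write $I^j_t=\iota_j(N^j_t)$, with $\iota_j$ defined on $(N^j_\infty,n]$. Both functions solve
\[
\iota'(v)=1-\frac{\beta\,(v-\iota)\,u^B(v-\iota,\iota)}{\delta(\iota)},
\]
whose right-hand side is locally Lipschitz on $\{0<\iota<v\le 1\}$. As $\iota_1(n)<\iota_2(n)$, uniqueness gives $\iota_1<\iota_2$ wherever both are defined.

At a zero of $N^2-N^1$ we thus have $I^2>I^1$. Since $i\mapsto i\delta(i)$ is strictly increasing, $(N^2-N^1)'<0$ there. The first zero is $t=0$, and (i) follows.

The function $\psi\coloneqq\phi/(\gamma+\phi)$ is positive and non-decreasing, and $\Phi(I)=-\psi(I)N'$. Using (i) we obtain
\[
U(T,n,z_1)=\int_{N^1_T}^n\psi(\iota_1(v))\ud v\le\int_{N^2_T}^n\psi(\iota_2(v))\ud v=U(T,n,z_2),
\]
which is (ii).

Finally, suppose that $I^1_t=I^2_t$. Then $t>0$, and $S^2_t<S^1_t$ by (i). By~\eqref{eq:uB}, the map $s\mapsto s\,u^B(s,i)$ is strictly increasing for fixed $i$. Hence $(I^2-I^1)'_t<0$ by~\eqref{eq:SI}, and (iii) follows.
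\end{proof}

We now restrict attention to states where the strictest lockdown stops the growth of infections. Define
\[
\Omega\coloneqq\{(s,i)\in\rT_+\colon\beta\bar u\,(s+i)\le\gamma+\phi(0)\},\qquad
\Gamma\coloneqq\{(s,i)\in\Omega\colon k\,\Phi(i)\le(1-\bar u)(s+i)\}.
\]
The set $\Omega$ is invariant under every control, and $\Omega=\rT_+$ if $b\le0$. On $\Gamma$, inequality~\eqref{eq:rule} holds with equality for the prescribed $l$, so the closed-loop equation for $Z$ is
\begin{equation}\label{eq:ZB}
Z'=\beta N-\beta k\,\Phi(I)-\delta(I).
\end{equation}

\begin{lemma}\label{lem:inv}
The set $\Gamma$ is invariant under the closed-loop flow.
\end{lemma}

\begin{proof}
Along a closed-loop trajectory in $\Omega$, put $q_t\coloneqq k\Phi(I_t)/N_t=k\phi(I_t)/(1+\de^{-Z_t})$. On any interval where $q>1-\bar u$ we have $u=\bar u$, and therefore
\[
I'/I\le Z'=\beta\bar uN-\delta(I)\le0 .
\]
So $q$ is non-increasing on such an interval. Being continuous, it cannot exceed $1-\bar u$ if $q_0\le1-\bar u$.
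\end{proof}

The next estimate is the key to our result. It bounds the number of lives that the rule can gain from a better starting point.

\begin{proposition}\label{prop:grad}
If $(n,z_2)\in\Gamma$ and $z_1<z_2$, then for all $T\ge0$
\begin{equation}\label{eq:grad}
0\le U(T,n,z_2)-U(T,n,z_1)\le\frac{z_2-z_1}{\beta k}.
\end{equation}
\end{proposition}

\begin{proof}
The first inequality is Lemma~\ref{lem:cross}(ii). Since $\Phi$ is increasing, $(n,z_1)\in\Gamma$ too. By Lemma~\ref{lem:inv}, both trajectories satisfy~\eqref{eq:ZB} at all times. Put $T'\coloneqq\min\{T,t_c\}$. On $[0,T']$ we have $N^2\le N^1$ and $I^2\ge I^1$. Hence, on that interval, $Z^2\ge Z^1$ and
\[
(Z^2-Z^1)'\le-\beta k\,\bigl(\Phi(I^2)-\Phi(I^1)\bigr).
\]
Integrating,
\[
\beta k\int_0^{T'}\bigl(\Phi(I^2_t)-\Phi(I^1_t)\bigr)\ud t\le z_2-z_1-(Z^2_{T'}-Z^1_{T'})\le z_2-z_1 .
\]
On $(T',T]$ the integrand is non-positive by Lemma~\ref{lem:cross}(iii).
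\end{proof}

\subsection{The balancing rule is within a constant factor of the informed optimum}\label{sec:compare}

We can now show that, up to any date, the deaths under the rule cost no more than the deaths and the lockdown of any other policy together.

\begin{theorem}\label{th:main}
Let $(s,i)\in\Omega$ and $L\in\rL$, and let $(S,I)$ be the corresponding solution of~\eqref{eq:SI}. Then, for every $T>0$,
\begin{equation}\label{eq:main}
\kappa\int_0^T\Phi(I^B_t)\ud t\le\int_0^Tf(S_t,I_t,L_t)\ud t .
\end{equation}
\end{theorem}

\begin{proof}
The function $h(t)\coloneqq U(T-t,N_t,Z_t)$ is Lipschitz on $[0,T]$. For almost every $t\in(0,T)$, the functions $h$, $N$, $Z$ are differentiable at $t$ and~\eqref{eq:NZ} holds. Fix such a $t$ and put
\[
\zeta\coloneqq\beta N_t\bigl(u_t-u^B(S_t,I_t)\bigr).
\]
Let $(n_\epsilon,z_\epsilon)$ be the position at time $\epsilon>0$ of the closed-loop trajectory started from $(N_t,Z_t)$. By the flow property and by~\eqref{eq:NZ},
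\begin{gather*}
h(t)=\epsilon\,\Phi(I_t)+U(T-t-\epsilon,n_\epsilon,z_\epsilon)+o(\epsilon),\\
N_{t+\epsilon}=n_\epsilon+o(\epsilon),\qquad Z_{t+\epsilon}=z_\epsilon+\epsilon\zeta+o(\epsilon).
\end{gather*}
Since $U$ is locally Lipschitz,
\[
h(t+\epsilon)-h(t)=-\epsilon\,\Phi(I_t)+\bigl[U(T-t-\epsilon,n_\epsilon,z_\epsilon+\epsilon\zeta)-U(T-t-\epsilon,n_\epsilon,z_\epsilon)\bigr]+o(\epsilon).
\]

If $\zeta\ge0$, the bracket is non-negative by Lemma~\ref{lem:cross}(ii). If $\zeta<0$, then $u^B(S_t,I_t)>u_t\ge\bar u$, so $(N_t,Z_t)\in\Gamma$. In this case $(n_\epsilon,z_\epsilon)\in\Gamma$ by Lemma~\ref{lem:inv}, and Proposition~\ref{prop:grad} shows that the bracket is at least
\[
\frac{\epsilon\zeta}{\beta k}\ge-\epsilon\,\frac{N_t(1-u_t)}{k}.
\]
In both cases, using $\kappa/k=w/(2\theta)$ and~\eqref{eq:lin},
\[
-\kappa h'(t)\le\kappa\,\Phi(I_t)+wN_t\,\frac{1-u_t}{2\theta}\le f(S_t,I_t,L_t).
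\]
Integrating over $[0,T]$ and using $h(T)=0$ gives~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $(s,i)\in\Omega$; this is no restriction if $\beta(1-\theta\bar L)^2\le\gamma+\phi(0)$. Then $L^B$ is $(1+c)$-competitive. Moreover, setting $\mathcal D\coloneqq\kappa\int_0^\infty\de^{-\rho t}\Phi(I^B_t)\ud t$, we have
\begin{equation}\label{eq:sandwich}
\mathcal D\le W\le V\le\E[J_\tau(L^B)]\le(1+c)\,\mathcal D .
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:weights} to~\eqref{eq:main} with $\omega(t)=\de^{-rt}\mathbf 1_{[0,T]}(t)$, and take the infimum over $L$. Together with~\eqref{eq:fB}, this gives
\[
\kappa\int_0^T\de^{-rt}\Phi(I^B_t)\ud t\le V_T\le J_T(L^B)\le(1+c)\,\kappa\int_0^T\de^{-rt}\Phi(I^B_t)\ud t .
\]
The first claim follows. For the second, put $T=\tau$ and take expectations.
\end{proof}

\begin{remark}
The comparison holds date by date. It therefore also bounds the advantage of a planner who receives partial news about the vaccine over time. For example, if $\theta=0.5$ and $\bar L=0.7$, then $1+c\approx2.21$, and the corollary applies to all initial states as soon as the basic reproduction number $\beta/(\gamma+\phi(0))$ is at most $2.36$.
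\end{remark}

\section{Optimality of the constant}\label{sec:lower}

In this section we show that the constant in Corollary~\ref{cor:main} cannot be lowered. We fix arbitrary $\gamma,\theta,\bar L,w,r$ and take
\[
\beta\coloneqq\gamma/\bar u .
\]
Then $b=-\phi(0)<0$, so the corollary applies to every mortality function and every initial state. The examples are worst cases, in which mortality rises steeply over a narrow range of prevalence.

\subsection{A scaling limit}

We call \emph{profile} a bounded, non-decreasing, Lipschitz function $g\colon\R\to(0,\infty)$. Given a profile and $\epsilon>0$, consider the data
\begin{equation}\label{eq:data}
(s,i)=(1-\epsilon,\epsilon),\qquad\kappa=\frac{w\bar L}{c\,\epsilon^2},\qquad\phi(v)=\epsilon\,g\Bigl(\frac{v-\epsilon}{\epsilon^2}\Bigr).
\end{equation}
For small $\epsilon$, Assumption~\ref{as:phi} holds and $\chi=\kappa-w/r>0$. Only $\phi$ depends on $g$.

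We measure time in units of $h_\epsilon\coloneqq\epsilon/(\beta-\gamma)$ and costs in units of $\sigma_\epsilon\coloneqq h_\epsilon w\bar L/c$. To a control $L$ we associate
\[
m_t\coloneqq\frac{1-u_{h_\epsilon t}}{1-\bar u},\qquad x_t\coloneqq\int_0^t(1-m_v)\ud v,\qquad\xi_t\coloneqq\frac{I_{h_\epsilon t}-\epsilon}{\epsilon^2}.
\]
As $L$ ranges over $\rL$, the function $m$ ranges over all Borel functions with values in $[0,1]$. In particular $x$ is non-decreasing. Since $1-\bar u=2\theta\bar L/c$, we have $cL_{h_\epsilon t}/\bar L=\lambda(m_t)$, where
\[
\lambda(m)\coloneqq\frac{2\bigl(1-\sqrt{1-(1-\bar u)m}\,\bigr)}{1-\bar u}.
\]
This function is smooth and convex on $[0,1]$, with $\lambda(0)=0$, $\lambda'(0)=1$, $\lambda(1)=c$ and $\lambda'(1)=\Lambda\coloneqq\bar u^{-1/2}$. Consequently
\begin{equation}\label{eq:lambda}
m\le\lambda(m)\le cm,\qquad\lambda(m)\ge c-\Lambda(1-m),\qquad\lambda(m)=m+O(m^2).
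\end{equation}
Substituting~\eqref{eq:data} in~\eqref{eq:JT} gives
\begin{equation}\label{eq:F}
J_{h_\epsilon T}(L)=\sigma_\epsilon\int_0^TF_t\ud t,\qquad F_t\coloneqq\de^{-rh_\epsilon t}\Bigl(N_{h_\epsilon t}\,\lambda(m_t)+\frac{I_{h_\epsilon t}}{\epsilon}\,g(\xi_t)\Bigr).
\end{equation}

\begin{lemma}\label{lem:scale}
For every profile $g$ and every $T>0$,
\[
\sup_{L\in\rL}\ \sup_{t\le T}\ \bigl(|\xi_t-x_t|+|F_t-\lambda(m_t)-g(x_t)|\bigr)=O(\epsilon)\qquad\text{as }\epsilon\to0 .
\]
\end{lemma}

\begin{proof}
On $[0,h_\epsilon T]$, uniformly in $L$, system~\eqref{eq:SI} gives $I/\epsilon=1+O(\epsilon)$ and $S=1+O(\epsilon)$. Also $\phi=O(\epsilon)$. Hence, for almost every $t\le T$, with $S,I,u$ evaluated at $h_\epsilon t$,
\[
\xi'_t=\frac I\epsilon\cdot\frac{\beta uS-\gamma-\phi(I)}{\beta-\gamma}=\frac{u-\bar u}{1-\bar u}+O(\epsilon)=1-m_t+O(\epsilon).
\]
Since $\xi_0=x_0=0$, this proves the estimate on $\xi$. The estimate on $F$ follows from~\eqref{eq:F}, because $g$ is bounded and Lipschitz.
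\end{proof}

We denote the limiting cost by
\[
K_T(m;g)\coloneqq\int_0^T\bigl(\lambda(m_t)+g(x_t)\bigr)\ud t .
\]
Fix finitely many profiles and a horizon $\bar T$. By Lemma~\ref{lem:scale}, if $\epsilon$ is small, then for all these profiles, all controls and all $T\le\bar T$,
\begin{equation}\label{eq:close}
|\xi_T-x_T|\le1,\qquad|\sigma_\epsilon^{-1}J_{h_\epsilon T}(L)-K_T(m;g)|\le1 .
\end{equation}
If $L$ is $R$-competitive for the profile $g$, with $R\le3$, it follows that
\begin{equation}\label{eq:transfer}
K_T(m;g)\le R\,K_T(\tilde m;g)+4\qquad\text{for all }T\le\bar T\text{ and all controls }\tilde m .
\end{equation}

\subsection{No adaptive strategy improves on the balancing rule}

We consider planners who know all the data except $\phi$, and who discover $\phi$ up to the highest prevalence reached so far.

\begin{definition}
Let all the data other than $\phi$ be fixed. An \emph{adaptive strategy} assigns a control $L[\phi]\in\rL$ to each $\phi$ satisfying Assumption~\ref{as:phi}, subject to the following condition. If $I$ is the prevalence generated by $\phi$ and $L[\phi]$, and if $\tilde\phi=\phi$ on $[0,\max_{t\le T}I_t]$, then $L[\tilde\phi]=L[\phi]$ almost everywhere on $[0,T]$. The strategy is \emph{$R$-competitive} if, for every $\phi$, the control $L[\phi]$ is $R$-competitive for that $\phi$.
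\end{definition}

The balancing rule is an adaptive strategy, by uniqueness for the closed-loop system.

\begin{theorem}\label{th:sharp}
Let $\beta=\gamma/\bar u$ and $1\le R<1+c$. There exist $\chi>0$ and $(s,i)\in\rT_+$ for which no adaptive strategy is $R$-competitive.
\end{theorem}

\begin{proof}
Choose an integer $p\ge2$ with $R<1+c-2/p$. Let $M$ be large, and put
\begin{gather*}
A\coloneqq M^{p+2},\qquad T_0\coloneqq A,\qquad T_j\coloneqq A+M^j\quad(1\le j\le p+1),\\
g_j(x)\coloneqq\frac1A+\frac1p\min\{(x-A)^+,j\}\quad(1\le j\le3p).
\end{gather*}
The constants in the terms $O(1/M)$ below depend only on $p$, $\theta$ and $\bar L$. Take $\epsilon$ so small that~\eqref{eq:close} holds for these profiles with $\bar T=T_{p+1}$, and take $\kappa$ and $(s,i)$ as in~\eqref{eq:data}.

Suppose that an $R$-competitive adaptive strategy exists. Let $m$ be the rescaled control that it uses for the profile $g_{3p}$, and let $x$, $\xi$ be the associated paths. Since $K_A(0;g_{3p})=1$, inequalities \eqref{eq:lambda} and~\eqref{eq:transfer} give $\int_0^Am\le7$, that is,
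\begin{equation}\label{eq:xA}
x_A\ge A-7 .
\end{equation}
We distinguish two cases.

\emph{Case 1: $x_{T_j}\le A+j-1$ for some $j\in\{1,\dots,p\}$.} Take the least such $j$. By~\eqref{eq:close}, $\xi\le A+j$ on $[0,T_j]$. Since $g_j=g_{3p}$ on $(-\infty,A+j]$, the strategy uses the same control $m$ on $[0,T_j]$ when the profile is $g_j$.

On $[T_{j-1},T_j]$ we have $g_j(x_t)\ge(j-2)/p$. This is trivial for $j=1$, and follows from the minimality of $j$ otherwise. By~\eqref{eq:xA}, the integral of $1-m$ over that interval is at most $p+7$. Therefore, by~\eqref{eq:lambda},
\[
K_{T_j}(m;g_j)\ge\Bigl(c+\frac{j-2}p\Bigr)(M^j-M^{j-1})-\Lambda(p+7),\qquad K_{T_j}(0;g_j)\le2+\frac jpM^j .
\]
Inserting these bounds in~\eqref{eq:transfer} and dividing by $M^j$, we find
\[
c-\frac2p\le(R-1)\frac jp+O(1/M)\le R-1+O(1/M).
\]

\emph{Case 2: there is no such $j$.} Then $x_{T_p}>A+p-1$. For almost every $t\in[T_p,T_{p+1}]$ with $x_t\le A+3p$ we have
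\[
\lambda(m_t)+g_{3p}(x_t)\ge c-\Lambda x'_t+1-\frac1p .
\]
When $x_t>A+3p$, the left-hand side is at least $3>1+c$. Hence
\[
K_{T_{p+1}}(m;g_{3p})\ge\Bigl(1+c-\frac1p\Bigr)(M^{p+1}-M^p)-\Lambda(2p+1).
\]
The constant control $\tilde m=1/(M+1)$ keeps its path below $A$ until $T_{p+1}=(M+1)M^{p+1}$. Its cost is therefore
\[
K_{T_{p+1}}(\tilde m;g_{3p})\le2+T_{p+1}\lambda(\tilde m)=M^{p+1}\bigl(1+O(1/M)\bigr).
\]
Now~\eqref{eq:transfer} gives $1+c-1/p\le R+O(1/M)$.

In both cases $1+c-2/p\le R+O(1/M)$, which is false for large $M$.
\end{proof}

\begin{remark}
The two cases are the two risks that the rule balances. A planner who halts the epidemic while deaths are still cheap regrets it if mortality was about to level off. A planner who halts it later regrets not having applied a mild lockdown much earlier. The factor $c$ appears because, with quadratic matching, the strictest lockdown costs $c$ times as much as a very mild one per unit of transmission avoided.
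\end{remark}

\subsection{Lower bounds for a known mortality function}

A definite loss remains when only the date is unknown.

\begin{theorem}\label{th:known}
Let $\beta=\gamma/\bar u$.
\begin{enumerate}
\item[(i)] If $1\le R<\frac12\bigl(c+\sqrt{c^2+4c}\,\bigr)$, there exist $\phi$, $\chi$ and an initial state for which no control is $R$-competitive.
\item[(ii)] If $R<\de/(\de-1)$, there exist $\phi$, $\chi$, $\nu$ and an initial state for which $V>RW$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $y\in(0,1)$ solve $c/y=c+y$. This common value is $\frac12(c+\sqrt{c^2+4c}\,)<3$. For large $M$, put $A\coloneqq M^3$ and
\[
g(x)\coloneqq\frac1A+y\min\{(x-A)^+,1\}+3\min\{(x-A-M)^+,1\}.
\]
Take $\epsilon$ so small that~\eqref{eq:close} holds with $\bar T=A+M^2$. Suppose that $m$ comes from an $R$-competitive control. As before, \eqref{eq:xA} holds.

If $x_{A+M}\le A+1$, then $K_{A+M}(m;g)\ge cM-8\Lambda$, while $K_{A+M}(0;g)\le2+yM$. So~\eqref{eq:transfer} gives $c/y\le R+O(1/M)$.

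If $x_{A+M}>A+1$, then after time $A+M$ the integrand is at least $c+y-\Lambda x'_t$ while $x_t\le A+M+1$, and at least $3$ afterwards. Hence
\[
K_{A+M^2}(m;g)\ge(c+y)(M^2-M)-\Lambda M .
\]
The constant control $1/(M+1)$ keeps its path below $A$ up to this horizon, and costs $M^2(1+O(1/M))$. So $c+y\le R+O(1/M)$. Both conclusions are false for large $M$.

(ii) Take $g(x)\coloneqq\de^{-2M}+\min\{(x-M)^+,M\}$ and $\nu\coloneqq1/h_\epsilon$. Then
\[
\frac V{\sigma_\epsilon}=\inf_{L\in\rL}\int_0^\infty\de^{-t}F_t\ud t,\qquad\frac W{\sigma_\epsilon}=\int_0^\infty\de^{-T}\,\frac{V_{h_\epsilon T}}{\sigma_\epsilon}\ud T .
\]
Since $g$ is $1$-Lipschitz, $g(x_t)\ge g(t)-\int_0^tm$. By Fubini's theorem and~\eqref{eq:lambda}, for every $T$,
\[
\int_0^T\de^{-t}\int_0^tm_v\ud v\ud t\le\int_0^T\de^{-t}m_t\ud t\le\int_0^T\de^{-t}\lambda(m_t)\ud t .
\]
Thus $\int_0^T\de^{-t}(\lambda(m_t)+g(x_t))\ud t\ge\int_0^T\de^{-t}g(t)\ud t$ for every $m$. Using Lemma~\ref{lem:scale} and then letting $T\to\infty$,
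\begin{equation}\label{eq:Vlow}
\liminf_{\epsilon\to0}\frac V{\sigma_\epsilon}\ge\int_0^\infty\de^{-t}g(t)\ud t\ge\de^{-M}(1-\de^{-M}).
\end{equation}

For $L=0$ we have $I_{h_\epsilon t}\le\epsilon\de^{\epsilon t}$. Hence $V_{h_\epsilon T}/\sigma_\epsilon\le2(M+1)\de^{T/2}$ for $\epsilon\le1/2$. By Lemma~\ref{lem:scale} and dominated convergence,
\[
\lim_{\epsilon\to0}\frac W{\sigma_\epsilon}=\int_0^\infty\de^{-T}\inf_mK_T(m;g)\ud T\eqqcolon W_M .
\]
Write $T=M+v$. If $v\le1$, the zero control costs $\de^{-2M}T+(v^+)^2/2$, provided $M\ge 1$. If $v>1$, use the constant $\tilde m=(v-1)/(T-1)$ until time $T-1$, when the path reaches $M$, and zero afterwards. This costs $\de^{-2M}T+(T-1)\lambda(\tilde m)+1/2$. By~\eqref{eq:lambda}, the middle term is at most $c(v-1)$, and it tends to $v-1$ as $M\to\infty$. By dominated convergence again,
\[
\limsup_{M\to\infty}\de^MW_M\le\int_0^1\de^{-v}\frac{v^2}2\ud v+\int_1^\infty\de^{-v}\Bigl(v-\frac12\Bigr)\ud v=1-\frac1\de .
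\]
In view of~\eqref{eq:Vlow}, it suffices to take $M$ large and then $\epsilon$ small.
\end{proof}

\section{Epidemics that cannot be suppressed}\label{sec:uns}

We return to arbitrary parameters and drop the condition $b\le0$. When infections grow even under the strictest lockdown, a late start cannot be made up for, and the date becomes more valuable. We show that the decisive comparison is between $b$ and $\rho=r+\nu$.

\subsection{The ratio is bounded below the threshold}

\begin{theorem}\label{th:bounded}
If $b<\rho$, then for all $w$, $\chi$ and $(s,i)\in\rT_+$,
\[
V\le C_0\,W,\qquad C_0\coloneqq\frac{\gamma}{\phi(0)}\,(\rho+2\gamma)\Bigl(\frac2\rho+\frac1{\rho-b}\Bigr).
\]
\end{theorem}

\begin{proof}
Choose $\bar L_1\in[\bar L,1/\theta)$ with $\beta(1-\theta\bar L_1)^2\le\gamma$. Let $(\hat S,\hat I,\hat L)$ be generated by the balancing rule with $\bar L_1$ in place of $\bar L$. Enlarging the control set can only lower $W$. So~\eqref{eq:sandwich}, applied to the enlarged problem, gives
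\begin{equation}\label{eq:What}
W\ge\kappa\int_0^\infty\de^{-\rho t}\Phi(\hat I_t)\ud t .
\end{equation}
Let $\sigma\coloneqq\inf\{t\ge0\colon\hat L_t>\bar L\}\in[0,\infty]$. Define $L\in\rL$ by $L=\hat L$ on $[0,\sigma)$ and $L=\bar L$ afterwards, and let $(S,I)$ be its trajectory.

On $[0,\sigma)$ the running cost is at most $3\kappa\Phi(\hat I_t)$, by \eqref{eq:lin} and~\eqref{eq:rule}. Note that $C_0\ge3$, because $\phi(0)\le\gamma$ and $b\ge-2\gamma$.

Suppose that $\sigma<\infty$. By continuity $\hat L_\sigma\ge\bar L$. Hence \eqref{eq:lin} and~\eqref{eq:rule} give $wN_\sigma\bar L\le2\kappa\Phi(I_\sigma)\le2\kappa\gamma I_\sigma$. For $t\ge\sigma$ we have $N_t\le N_\sigma$, $I_t\le I_\sigma\de^{b(t-\sigma)}$ and $\hat I_t\ge I_\sigma\de^{-2\gamma(t-\sigma)}$. Therefore
\[
\int_\sigma^\infty\de^{-\rho t}f(S_t,I_t,L_t)\ud t\le\kappa\gamma I_\sigma\de^{-\rho\sigma}\Bigl(\frac2\rho+\frac1{\rho-b}\Bigr)\le C_0\,\kappa\int_\sigma^\infty\de^{-\rho t}\Phi(\hat I_t)\ud t .
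\]
Adding the two parts and using~\eqref{eq:What} proves the claim.
\end{proof}

\subsection{The order of growth at and above the threshold}

In this subsection $b\ge\rho$, and the initial state is $(1-i,i)$ with $0<i\le1/2$. The data $\beta,\gamma,\phi,\theta,\bar L,w,r,\nu$ are fixed, while $i$ and $\kappa$ vary. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on the fixed data, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

We first show that the epidemic follows its linearisation, up to constants, until it is of order one. For a control $L$, put
\[
Y_t\coloneqq\log i+\int_0^t\bigl(\beta u_v-\gamma-\phi(0)\bigr)\ud v .
\]
Then $0<b\le Y'\le a$. Let $t^*$ be the time at which $Y$ vanishes.

\begin{lemma}\label{lem:linear}
For every control, $I_t\le\de^{Y_t}$ for all $t$. Moreover, $I_t\gtrsim\de^{Y_t}$ and $N_t\gtrsim1$ for $t\le t^*$.
\end{lemma}

\begin{proof}
We have $Y_0=\log I_0$ and
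\begin{equation}\label{eq:defect}
(Y-\log I)'=\beta u\,(1-S)+\phi(I)-\phi(0)\ge0 ,
\end{equation}
which proves the first claim. It follows that $\int_0^tI\le\int_0^t\de^Y\le\de^{Y_t}/b$, and so
\[
1-S_t=I_t+\int_0^tI_v\,\delta(I_v)\ud v\le\Bigl(1+\frac{2\gamma}b\Bigr)\de^{Y_t}.
\]
Since $\phi$ is Lipschitz, the derivative in~\eqref{eq:defect} is $\lesssim\de^Y$. Its integral over $[0,t^*]$ is therefore $\lesssim1$. Finally, for $t\le t^*$ we have $N_t\ge S_t\ge\frac12\exp(-\beta\int_0^tI)\ge\frac12\de^{-\beta/b}$.
\end{proof}

The next lemma estimates the optimal cost by means of a policy that switches once, at time $\sigma$, from no lockdown to the strictest one. The number $G$ measures the cost of the later deaths, valued at time $\sigma$.

\begin{lemma}\label{lem:switch}
Let $q\in\{r,\rho\}$, $T\in(0,\infty]$ and $\sigma\ge0$. Put
\[
y\coloneqq\log i+a\sigma,\qquad\ell\coloneqq\min\{T-\sigma,\,-y/b\},\qquad G\coloneqq\kappa\,\de^y\int_0^\ell\de^{(b-q)t}\ud t ,
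\]
and assume that $\ell\ge1$. Then
\[
\min\{1,G\}\,\de^{-q\sigma}\lesssim\inf_{L\in\rL}\int_0^T\de^{-qt}f(S_t,I_t,L_t)\ud t\lesssim\max\{1,G\}\,\de^{-q\sigma}.
\]
\end{lemma}

\begin{proof}
Since $q\le b$ and $\ell\ge1$, we have $\kappa\de^y\le\kappa\de^{y+(b-q)\ell}\le\de^bG$.

For the upper bound take $L=\bar L\,\mathbf 1_{[\sigma,\infty)}$, and use $\Phi(I)\le\gamma\de^Y$. The lockdown costs at most $w\de^{-q\sigma}/q$. The deaths before $\sigma$ cost at most $\gamma\kappa\de^{y-q\sigma}/(a-q)\lesssim G\de^{-q\sigma}$. Those in $[\sigma,\sigma+\ell]$ cost at most $\gamma G\de^{-q\sigma}$. If $\sigma+\ell<T$, then $y+b\ell=0$. As the total number of deaths is at most $1$, the remaining ones cost at most
\[
\kappa\de^{-q(\sigma+\ell)}=\kappa\de^{y+(b-q)\ell}\,\de^{-q\sigma}\lesssim G\de^{-q\sigma}.
\]

For the lower bound let $L$ be any control. Since $Y_\sigma\le y\le-b$, we have $\sigma<t^*$. If $\int_0^\sigma L\ge1$, the lockdown costs $\gtrsim\de^{-q\sigma}$ by Lemma~\ref{lem:linear}. Otherwise $1-u\le2L$ gives $Y_\sigma\ge y-2\beta$, and we claim that
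\begin{equation}\label{eq:cum}
\int_\sigma^{\sigma+t}\Phi(I_v)\ud v\gtrsim\int_0^t\de^{y+bv}\ud v,\qquad0\le t\le\ell .
\end{equation}
If $\sigma+t\le t^*$, this follows from $\Phi(I)\ge\phi(0)I\gtrsim\de^Y$ and $Y'\ge b$. If $\sigma+t>t^*$, the left-hand side is $\gtrsim\int_\sigma^{t^*}\de^Y\ge(1-\de^{-b})/a$, while the integral on the right is at most $1/b$. This proves~\eqref{eq:cum}. By Lemma~\ref{lem:weights}, with both integrands set to zero after time $\ell$, the deaths in $[\sigma,\sigma+\ell]$ cost $\gtrsim G\de^{-q\sigma}$.
\end{proof}

\begin{theorem}\label{th:growth}
Let $b\ge\rho$, and put
\[
\alpha_1\coloneqq\frac{b-\rho}a\ge0,\qquad\alpha_2\coloneqq\frac{\nu\,(a-b)}{r\,a}>0 .
\]
There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $0<i\le\kappa^{-b/r}$, at the state $(1-i,i)$,
\[
\frac VW\asymp
\begin{dcases}
(\log\kappa)^{\rho/a}, &\text{if } b=\rho,\\
\kappa^{\min\{\alpha_1,\alpha_2\}}, &\text{if } b>\rho\text{ and }\alpha_1\ne\alpha_2,\\
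\kappa^{\alpha_1}/\log\kappa, &\text{if } b>\rho\text{ and }\alpha_1=\alpha_2 .
\end{dcases}
\]
\end{theorem}

\begin{proof}
We estimate $V$ first, using Lemma~\ref{lem:switch} with $q=\rho$ and $T=\infty$. Choose $\sigma$ so that
\[
\de^y=\kappa^{-b/\rho}\quad\text{if }b>\rho,\qquad\de^y=(\kappa\log\kappa)^{-1}\quad\text{if }b=\rho .
\]
For large $\kappa$ we have $\ell=-y/b\ge1$, and $\sigma\ge0$ because $i\le\kappa^{-b/r}$ and $r<\rho$. In the first case $G\asymp\kappa\de^{\rho y/b}=1$. In the second case $G=\ell/\log\kappa\asymp1$. Hence $V\asymp\de^{-\rho\sigma}=(i\de^{-y})^{\rho/a}$, that is,
\begin{equation}\label{eq:Vorder}
V\asymp(\kappa i)^{\rho/a}\,\kappa^{\alpha_1}\quad\text{if }b>\rho,\qquad V\asymp(\kappa i)^{\rho/a}(\log\kappa)^{\rho/a}\quad\text{if }b=\rho .
\end{equation}

We turn to $W$. Note that $b>r$, and put
\[
t_0\coloneqq-\frac{\log(\kappa i)}a,\qquad\mu\coloneqq\frac{r(b-r)}{a-b+r},\qquad x_*\coloneqq\frac{a-b+r}{ra}\,\log\kappa .
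\]
The condition on $i$ says that $t_0\ge\mu x_*/r$. Let $T=t_0+x$ with $x\ge1$. Apply Lemma~\ref{lem:switch} with $q=r$ and
\[
\sigma\coloneqq t_0-\Delta\ge0,\qquad\Delta\coloneqq\frac\mu r\min\{x,x_*\}.
\]
Then $y=-\log\kappa-a\Delta$, and $\ell=\min\{x+\Delta,-y/b\}\ge1$ for large $\kappa$. Moreover,
\[
G\asymp\kappa\de^{y+(b-r)\ell}=\min\Bigl\{\de^{(b-r)x-(a-b+r)\Delta},\ \de^{((b-r)\log\kappa-ra\Delta)/b}\Bigr\}=1 ,
\]
because both exponents are non-negative and one of them vanishes. Therefore
\[
V_{t_0+x}\asymp\de^{-rt_0}\,\de^{\mu\min\{x,x_*\}},\qquad x\ge1 .
\]
For $T\le t_0+1$, the zero control gives $V_T\lesssim\kappa i\,\de^{(a-r)T}$. Since $a>\rho$, these horizons contribute $\lesssim\de^{-\rho t_0}$ to the integral~\eqref{eq:W}. As $\de^{-\rho t_0}=(\kappa i)^{\rho/a}$, we conclude that
\[
W\asymp(\kappa i)^{\rho/a}\int_1^\infty\de^{-\nu x+\mu\min\{x,x_*\}}\ud x .
\]
A direct computation gives $(\mu-\nu)x_*=(\alpha_1-\alpha_2)\log\kappa$. The last integral is thus of order $1$ if $\alpha_1<\alpha_2$, of order $\log\kappa$ if $\alpha_1=\alpha_2$, and of order $\kappa^{\alpha_1-\alpha_2}$ if $\alpha_1>\alpha_2$. Comparing with~\eqref{eq:Vorder} completes the proof.
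\end{proof}

We can now answer the question of the Introduction, for arbitrary $b$.

\begin{corollary}\label{cor:dich}
Fix $\beta,\gamma,\phi,\theta,\bar L$.
\begin{enumerate}
\item[(i)] For given $w,r,\nu$, the supremum of $V/W$ over $\chi>0$ and $(s,i)\in\rT_+$ is finite if and only if
\[
\beta(1-\theta\bar L)^2<\gamma+\phi(0)+r+\nu .
\]
\item[(ii)] The supremum of $V/W$ over $w,\chi,r,\nu>0$ and $(s,i)\in\rT_+$ is at most $1+c<3$ if $\beta(1-\theta\bar L)^2\le\gamma+\phi(0)$, and is infinite otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{th:bounded} and~\ref{th:growth}. The bound in (ii) is Corollary~\ref{cor:main}. If $b>0$, choose $r$ and $\nu$ with $r+\nu\le b$ and apply (i).
\end{proof}

\begin{remark}
The condition $b\le0$ is therefore not a shortcoming of the balancing rule. If $b>0$, no choice of controls is competitive with a constant independent of the economic data, even when all the parameters are known.
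\end{remark}

\section{Conclusion}\label{sec:concl}

The value of knowing the vaccine date depends on whether the planner can stop the epidemic from growing. If she can, then matching the cost of lockdown to the cost of current deaths comes within a factor $1+2/(2-\theta\bar L)$ of what perfect foresight and exact optimisation would achieve. If she cannot, the ratio stays bounded as the cost of a death increases exactly when the residual growth rate is below $r+\nu$. None of this requires solving the non-convex problem or knowing the regularity of its value function.

Three questions remain:
\begin{itemize}
\item to find the best constant in $V\le CW$ for $b\le0$, which we have placed between $\de/(\de-1)$ and $1+c$;
\item to find the best competitive ratio for a known mortality function, which lies between $\frac12(c+\sqrt{c^2+4c}\,)$ and $1+c$;
\item to decide whether a similar guarantee holds with a latency period, delayed deaths or several population groups, where the planar argument of Lemma~\ref{lem:cross} is not available.
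\end{itemize}

\end{document}
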